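\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bG}{\mathbf G}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}

\title{\bf Order Determination When the Spikes Merge with the Bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
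\maketitle

\begin{abstract}
Motivated by signal detection in noise of unknown covariance, we study order determination for spiked Fisher matrices when the number $q$ of spikes grows at any rate, including in proportion to the dimension. The sample eigenvalues then need not show a gap between signal and noise. We prove that the optimal error is $q^{\omega+o(1)}$. Here $\omega$ is the probability that planar Brownian motion, started at the noise level, reaches the range of the spikes before it leaves an explicit domain determined by the population spectrum. A ridge criterion attains this rate under four moments, without knowing the spectrum or the range of the spikes. The matching lower bound holds for Gaussian data and all functions of the sample eigenvalues, and for all estimators in spiked population models. We also obtain the optimal exponent when the non-spiked eigenvalues are unequal and unknown.
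\end{abstract}

\section{Introduction}

Many problems in dimension reduction and signal detection come down to finding the order of a large dimensional matrix. A basic example has two samples. The first has covariance matrix $\Sigma_1=\sigma^2\Sigma_2+\Delta$, the second is pure noise with covariance matrix $\Sigma_2$, and the order is $q=\operatorname{rank}(\Delta)$. Thus $q$ counts the spikes of $\Sigma_1\Sigma_2^{-1}$, that is, its eigenvalues other than $\sigma^2$. When $\Sigma_2=\bI_p$ is known, this is the spiked population model of Johnstone (2001).

For fixed $q$ and dimension $p$ proportional to the sample size, the problem is well understood. A spike produces an outlying sample eigenvalue exactly when it passes a phase transition point (Baik, Ben Arous and P\'ech\'e, 2005; Nadakuditi and Silverstein, 2010). Such spikes can be counted consistently (Passemier and Yao, 2014; Wang and Yao, 2017), and weaker ones cannot (Onatski, Moreira and Hallin, 2014; Johnstone and Onatski, 2020). Zeng and Zhu (2019) asked what order can be identified, gave a valley-cliff criterion that reaches the transition point in several models, and left diverging $q$ for further work. Zeng and Zhu (2023) treated a diverging number of separated spikes.

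However, when $q$ is comparable to $p$, the spikes deform the bulk of the spectrum. Even spikes well above the transition point may merge with it. If the sample spectrum still splits, the order can be read from the gap (Silverstein and Combettes, 1992; Bai and Silverstein, 1999). If it does not, consistent spectrum estimation (El Karoui, 2008) gives only an error $o(p)$. Jung, Chung and Lee (2020) estimate the order without a gap in a Wigner model, for finitely many spikes of one known strength. We know of no published result that gives the attainable accuracy once signal and noise have merged.

In this paper, we determine this accuracy. First, the optimal error is a power of $q$ whose exponent is a harmonic measure. One formula covers every growth rate of $q$, every limiting spectrum, and both known and unknown noise covariance. Second, a single criterion attains the exponent adaptively, and with probability tending to one it does not overestimate. Third, we find the optimal exponent when the bulk is not flat. The main new tool is an information inequality: the gradient of the power of any test based on the sample eigenvalues is, up to a negligible error, a bounded holomorphic function of the population eigenvalue. It holds at an arbitrary spectrum, where likelihood expansions around pure noise are not available.

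Several ingredients have earlier sources. Our contour statistic is of the type introduced by Mestre (2008) and extended to two samples by Couillet et al.\ (2019). Its fluctuations are of the kind studied by Bai and Silverstein (2004) and Zheng, Bai and Yao (2017). For one sample, Deitmar (2025) proves error bounds for such statistics and describes the domain on which the test function must be holomorphic. The information inequality is a bound of Bhattacharyya (1946) type, built on cycles like those of Kong and Valiant (2017). Polynomial rates derived from complex analysis and duality appear, for a different problem, in Polyanskiy, Suresh and Wu (2017).

The paper proceeds as follows. Section 2 constructs the criterion and states its accuracy and optimality. Section 3 modifies it for an unknown bulk. Section 4 applies the results to particular models, and Section 5 concludes. All proofs are in the supplementary materials at the end.

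\section{Criterion construction and properties}

\subsection{Motivation}

We observe $x_j=\Sigma_1^{1/2}\xi_j$, $1\le j\le n$, and $e_j=\Sigma_2^{1/2}\zeta_j$, $1\le j\le T$, in $\mathbb R^p$, with $\Sigma_1,\Sigma_2$ positive definite. Put $\bS_1=n^{-1}\sum x_jx_j^\top$ and $\bS_2=T^{-1}\sum e_je_j^\top$. The eigenvalues $\lambda=(\lambda_1,\dots,\lambda_p)$ of $\Sigma_1\Sigma_2^{-1}$ are called the \emph{spectrum}. The eigenvalues of the Fisher matrix $\bS_1\bS_2^{-1}$ are $\hat\lambda_1\ge\dots\ge\hat\lambda_p$. We allow $T=\infty$, which means $\bS_2=\Sigma_2=\bI_p$ and gives the spiked population model.

\begin{assumption}\label{A1}
$c_n=p/n\to c\in(0,\infty)$ and $y_n=p/T\to y\in[0,1)$. The entries of all $\xi_j$ and $\zeta_j$ are independent copies of a fixed real variable with mean $0$, variance $1$ and finite fourth moment.
\end{assumption}

\begin{assumption}\label{A2}
$E\subset(0,\infty)\setminus\{\sigma^2\}$ is a fixed finite union of nondegenerate compact intervals. Exactly $q=q_n$ of the $\lambda_i$ lie in $E$, and the others equal $\sigma^2$. The empirical distribution of the $\lambda_i$ converges weakly to a law $H$ with $H(\{\sigma^2\})>0$.
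\end{assumption}

Thus $q/p\to H(E)\in[0,1)$. The spikes may lie on both sides of $\sigma^2$, and $\Sigma_2$ is unrestricted. For $w\in\mathbb C$, define
\begin{equation}\label{rho}
\varrho(w)=\sup_{s_1,s_2\ge0,\ s_1^2+s_2^2=1}\int\frac{(s_1\sqrt c\,t+s_2\sqrt y\,|w|)^2}{|w-t|^2}\,dH(t),
\qquad \cD=\{w:\varrho(w)>1\}.
\end{equation}
The value $\varrho=\infty$ is allowed. The set $\cD$ is bounded and open, and it contains every atom of $H$. Define the harmonic measure
\begin{equation}\label{omega}
\omega(w)=\PP\{\text{planar Brownian motion from $w$ hits $E$ before leaving }\cD\},
\end{equation}
with $\omega=0$ outside $\cD$. Our exponent is $\omega_0=\omega(\sigma^2)\in[0,1)$.

To see why, take a real polynomial $P$ with $P(\sigma^2)=1$. Then $\sum_iP(\lambda_i)^2$ exceeds $p-q$ by at most $q\max_EP^2$. We shall see that this sum can be estimated with an error of roughly $\sup_{\cD}|P|^2$. For a total error $r$ we therefore want $|P|^2\le r/q$ on $E$ and $|P|^2\le r$ on $\cD$. The two-constants theorem then forces $1\le rq^{-\omega_0}$. The theorems below show that $q^{\omega_0}$ can be attained, and that no other use of the eigenvalues improves the exponent.

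\subsection{A ridge criterion and its accuracy}

Define
\[
\hat m(z)=\frac1p\sum_{j=1}^p\frac{\hat\lambda_j}{z-\hat\lambda_j},\qquad
\hat w(z)=z\,\frac{1-y_n-y_n\hat m(z)}{1+c_n\hat m(z)}.
\]
Choose a ridge $\kappa_n\to\infty$ with $\kappa_n\le\sqrt n$. Let $\Gamma$ be the positively oriented curve of points at distance $\hat\lambda_1/\log\kappa_n$ from the segment $\mathcal S=[0,3\hat\lambda_1/(1-y_n)]$. For a real polynomial $f$, put
\[
\hat\tau(f)=\frac{p}{2\pi\mathrm i}\oint_\Gamma f(\hat w)(1+\hat m)\frac{\hat w'}{\hat w}\,dz,\qquad
\|f\|_\Gamma=\frac1{2\pi\hat\lambda_1}\oint_\Gamma|f(\hat w)|\,|\hat w'|\,|dz|.
\]
The real number $\hat\tau(f)$ estimates $\sum_if(\lambda_i)$. Let $\mathcal P_n$ be the real polynomials of degree at most $\log^2n$. The criterion is
\begin{align*}
\hat\Lambda(x)&=\inf\{\hat\tau(P^2)+\kappa_n\|P^2\|_\Gamma:\ P\in\mathcal P_n,\ P(x)=1\},\\
\hat q_n&=\max\Big\{0,\ p-\Big\lfloor\sup_{x\in\mathcal X}\hat\Lambda(x)\Big\rfloor\Big\}.
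\end{align*}
Here $\mathcal X=\{\sigma^2\}$ if $\sigma^2$ is known, and $\mathcal X=[0,2\hat\lambda_1]$ otherwise. We set $\hat q_n=0$ if these expressions are undefined or infinite.

\begin{theorem}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold. If $\sigma^2$ is unknown, assume also that $H(\{\sigma^2\})>H(\{x\})$ for all $x\ne\sigma^2$, as is the case when $H(E)<1/2$. Then for every $\varepsilon>0$,
\[
\PP\big\{q-\kappa_n^2(q+1)^{\omega_0+\varepsilon}\le\hat q_n\le q\big\}\to1.
\]
\end{theorem}

\begin{remark}
The objective is a quadratic form in the coefficients of $P$. Its matrix $\mathbf A$ is positive definite with probability tending to one, and then $\hat\Lambda(x)=1/(v_x^\top\mathbf A^{-1}v_x)$ with $v_x=(1,x,x^2,\dots)^\top$. So $\hat\Lambda$ is a ridge version of the classical Christoffel function, and it costs one small matrix inversion. It uses neither $H$ nor $E$.
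\end{remark}

\subsection{Optimality}

Fix reference spectra satisfying Assumption \ref{A2} with $q_n\to\infty$. Let $\Theta_n$ consist of all $(\Sigma_1,\Sigma_2)$ whose spectrum lies in $\{\sigma^2\}\cup E$ and differs from the reference spectrum in at most $q_n/\log q_n$ entries.

\begin{theorem}\label{lower}
Let Assumption \ref{A1} hold with Gaussian entries. For $0<\varepsilon<\omega_0$,
\[
\inf_{\tilde q}\ \sup_{\Theta_n}\ \PP\big\{|\tilde q-q|>q_n^{\omega_0-\varepsilon}\big\}\to1,
\]
where $\tilde q$ ranges over all measurable functions of $(\hat\lambda_1,\dots,\hat\lambda_p)$. If $T=\infty$, it may range over all measurable functions of the data.
\end{theorem}

\begin{remark}
Theorem \ref{upper} applies to every sequence in $\Theta_n$, so it holds uniformly there. Hence the minimax error around \emph{each} reference spectrum is $q_n^{\omega_0+o(1)}$, and $\hat q_n$ attains it whenever $\kappa_n=q_n^{o(1)}$. The choice $\kappa_n=\log n$ serves for all $q_n$ with $\log q_n/\log\log n\to\infty$. The functions of the $\hat\lambda_j$ are exactly the functions of $(\bS_1,\bS_2)$ that are invariant under nonsingular linear transformations of the data.
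\end{remark}

Theorem \ref{lower} rests on the following result, which needs no spiked structure.

\begin{prop}\label{analytic}
Let Assumption \ref{A1} hold with Gaussian entries. Let $H$ be any law on a nondegenerate compact interval $\cI\subset(0,\infty)$, and let $D'$ be open with closure in $\cD$. There are constants $C,n_0$ and a weakly open neighbourhood $\mathcal U$ of $H$ with the following property. Let $n\ge n_0$, let $\phi$ be a measurable function of the $\hat\lambda_j$ with values in $[0,1]$, and put $\Phi(\lambda)=\E_\lambda\phi$. For each $\lambda\in\cI^p$ with empirical distribution in $\mathcal U$, there is a holomorphic function $G$ on $D'$ such that
\[
\sup_{D'}|G|\le C,\qquad \Big|\frac{\partial\Phi}{\partial\lambda_i}(\lambda)-G(\lambda_i)\Big|\le n^{-3}\quad\text{whenever }\lambda_i\in D'.
\]
\end{prop}

\section{Modification for an unknown bulk}

The non-spiked eigenvalues are unequal if, for example, the noise changes somewhat between the two samples. The order is then the number of eigenvalues above a gap in the population spectrum.

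\begin{assumption}\label{A3}
All $\lambda_i$ lie in $E=E_0\cup E_1$, where $E_0=[a_0,b_0]$, $E_1=[a_1,b_1]$ and $0<a_0<b_0<a_1<b_1$ are known. The order is $q=q_n=\#\{i:\lambda_i\in E_1\}$. The empirical distribution of the $\lambda_i$ converges weakly to $H$, and $H(E_1)>0$.
\end{assumption}

Define $\omega(\cdot)$ by \eqref{omega} for this $E$, and put $\omega_*=\inf_{b_0<x<a_1}\omega(x)$. Let $\hat f$ minimise
\[
p\max_E|f-\mathbf 1_{E_1}|+\kappa_n\|f\|_\Gamma\qquad\text{over }f\in\mathcal P_n.
\]
Denote the minimum by $\hat r_n$, and set $\check q_n=\hat\tau(\hat f)$.

\begin{theorem}\label{bulk}
Let Assumptions \ref{A1} and \ref{A3} hold.

(i) For every $\varepsilon>0$, $\PP\{|\check q_n-q|\le\hat r_n\le\kappa_n^2p^{\omega_*+\varepsilon}\}\to1$.

(ii) For Gaussian entries, Theorem \ref{lower} holds with $\omega_*$ in place of $\omega_0$, where the spectra in $\Theta_n$ now lie in $E_0\cup E_1$.
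\end{theorem}

Thus, with $\kappa_n=\log n$, the interval $\check q_n\pm\hat r_n$ is a computable confidence interval whose length has the optimal exponent.

\section{Applications to several models}

In this section Assumption \ref{A2} holds with $E=[a,b]$ and $a>\sigma^2$. Minimax errors are understood in the sense of Theorems \ref{upper} and \ref{lower}.

\medskip
\textbf{Fisher matrices with proportionally many spikes}\quad The role of the transition point is taken by
\[
U(H)=\inf\{x>\sigma^2:\varrho(x)\le1\}.
\]

\begin{corollary}\label{C1}
We have $\omega_0>0$ if and only if $a<U(H)$. Moreover, for $0<\rho<1/2$, the minimax error over all spectra with at most $\rho p$ spikes, all in $E$, is $p^{\bar\omega+o(1)}$. Here $\bar\omega$ is the supremum of $\omega_0$ over the laws $H$ on $\{\sigma^2\}\cup E$ with $H(E)\le\rho$.
\end{corollary}

\begin{remark}
Take $\sigma^2=c=1$, $y<1/3$, $E=[3,4]$ and $H=0.9\delta_1+0.1\delta_3$. Every spike exceeds the transition point $2/(1-y)$ for fixed $q$. Yet on $[1,3]$ we have $\varrho(x)\ge0.9(x-1)^{-2}+0.9(3-x)^{-2}\ge1.8$. So every eigenvalue criterion errs by a power of $p$ somewhere in $\Theta_n$.
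\end{remark}

\textbf{Fisher matrices with $q=o(p)$}\quad Here the exponent is explicit. Put $h=\sqrt{c+y-cy}$.

\begin{corollary}\label{C2}
If $H=\delta_{\sigma^2}$, then $U(H)=\sigma^2(1+h)/(1-y)$, which is the bound in Zeng and Zhu (2019). For $a<U(H)\le b$,
\[
\omega_0=1-\frac4\pi\arctan\sqrt{\frac{h(a-\sigma^2)}{c\sigma^2+ya}}.
\]
\end{corollary}

\textbf{Spiked population models}\quad For $T=\infty$ we have $\varrho(w)=c\int t^2|w-t|^{-2}dH(t)$. The existence of $x\in(\sigma^2,a)$ with $\varrho(x)<1$ is the classical condition for the sample spectrum to split into noise and signal parts. If instead $\varrho>1$ on $[\sigma^2,a]$, Theorem \ref{lower} shows that no estimator of any kind recovers $q$ exactly throughout $\Theta_n$. Together with Theorem \ref{upper}, it gives the power of $q$ that is lost.

\section{Concluding remarks}

We have determined the optimal exponent for order determination without a gap in the sample spectrum, for any number of spikes. The factor $q^{o(1)}$ is not identified, the spikes are assumed bounded, and finite sample performance is not examined. For finite $T$, the lower bound covers invariant estimators only. The general linear group is not amenable, so the Hunt--Stein theorem does not remove this restriction. Auto-covariance matrices and canonical correlations are natural subjects for further study.

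\newpage
\renewcommand{\thesection}{S}
\setcounter{equation}{0}\setcounter{lemma}{0}
\begin{center}{\bf\large Supplementary Materials}\end{center}

Throughout, $\cI\subset(0,\infty)$ is a fixed compact interval containing $E$ and all $\lambda_i$, constants $C$ do not depend on $n$, and $n$ is large. ``Symmetric'' means invariant under complex conjugation. A bounded, symmetric, simply connected domain $\Omega$ meets $\mathbb R$ in an interval. We always take its conformal map $\psi$ onto the unit disc to be real and increasing on that interval. We use three classical facts about such domains (Port and Stone, 1978; Ransford, 1995; Walsh, 1969).

\begin{itemize}
\item[(F1)] Planar Brownian motion does not hit points. Started at an endpoint of a circular arc, it hits the arc immediately. All boundary points of $\Omega$ are regular.
\item[(F2)] Let $A\subset\Omega$ be a finite union of nondegenerate compact real intervals. The probability $\omega_{\Omega,A}(w)$ of hitting $A$ before leaving $\Omega$ is continuous in $w$ and equals $1$ on $A$. For a finite positive measure $\mu$,
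\[
\omega_{\Omega,A}(w)=\int_A\log\Big|\frac{1-\psi(t)\psi(w)}{\psi(w)-\psi(t)}\Big|\,d\mu(t).
\]
If $G$ is holomorphic on $\Omega$ with $|G|\le1$, then $|G(w)|\le(\max_A|G|)^{\omega_{\Omega,A}(w)}$.
\item[(F3)] (Bernstein--Walsh.) For each compact subset of $\Omega$ there are $C$ and $\vartheta<1$ such that every bounded holomorphic $f$ on $\Omega$ is, on that subset, within $C\vartheta^d\sup_\Omega|f|$ of a polynomial of degree at most $d$. If $f$ is real on $\Omega\cap\mathbb R$, the polynomial can be taken real.
\end{itemize}

Off the support of $H$, the function $\varrho$ is continuous and is the largest eigenvalue of
\[
\mathbf M(w)=\begin{pmatrix}cI_2&\sqrt{cy}\,|w|I_1\\ \sqrt{cy}\,|w|I_1&y|w|^2I_0\end{pmatrix},\qquad I_k=\int\frac{t^k\,dH(t)}{|w-t|^2}.
\]
By Fatou's lemma $\varrho$ is lower semicontinuous on $\mathbb C$, and $\varrho\to y<1$ at infinity. So $\cD$ is open and bounded. For any $L$ with $\overline\cD\cup\cI\subset\{|w|<L\}$, put $\cK=\overline\cD\cup[-L,L]$.

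\begin{lemma}\label{geo}
(a) Each component of $\cD$ is symmetric and simply connected. A nonreal $w$ lies in $\overline\cD$ if and only if $\varrho(w)\ge1$.

(b) Let $x_0\in\cI\setminus E$ and $\varepsilon>0$. There are a symmetric Jordan domain $\Omega\supset\cK$, with conformal map normalised by $\psi(x_0)=0$, a finite Blaschke product $B$ with real zeros and real coefficients, and $s>0$, such that
\[
\max_E|B\circ\psi|<e^{-s},\qquad |B(0)|>e^{-s(\omega(x_0)+\varepsilon)}.
\]
\end{lemma}

\noindent{\bf Proof.} (a) By \eqref{rho}, $\varrho(re^{\mathrm i\theta})$ is strictly decreasing in $\theta\in[0,\pi]$ for each $r>0$. This gives the statement on $\overline\cD$. It also shows that each $w\in\cD$ is joined within $\cD$ to $|w|$ and to $\bar w$.

Next let $w=-r\le0$, and put $u=t/(t+r)$ and $v=1-u$. Integrals are with respect to $H$. Since $y\int v^2<1$, taking a Schur complement in $\bI_2-\mathbf M(-r)$ shows that $\varrho(-r)-1$ has the sign of $c\Upsilon(r)-1$, where
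\[
\Upsilon(r)=\int u^2+\frac{y(\int uv)^2}{1-y\int v^2}=\max_{k\in\mathbb R}\Big\{\int(u+kv)^2-\frac{k^2}y\Big\}.
\]
For $y=0$, read $k=0$ and omit $k^2/y$. The maximiser $k=y\int uv/(1-y\int v^2)$ lies in $[0,1)$, because $y\int v<1$. For such $k$, the function $u+kv=k+(1-k)u$ is strictly decreasing in $r$. Hence $\Upsilon$ is strictly decreasing.

Consequently, from any $w\notin\cD$ one can move along a circle to $-|w|$ and then along the axis to $-\infty$ without entering $\cD$. The complement of $\cD$ is therefore connected, which proves (a).

(b) The set $\cK$ is connected. So is its complement, by the same paths run just off the negative axis. The level curves of the exterior conformal map of $\cK$ thus bound symmetric Jordan domains $\Omega_j\downarrow\cK$.

A component $D$ of $\cD$ has at most three real boundary points. Those in $(0,\infty)$ are endpoints of $D\cap\mathbb R$, since $w\in D$ implies $|w|\in D$. One in $(-\infty,0]$ must solve $c\Upsilon=1$. So Brownian motion from $x_0$, at its first time outside $\cD$ (possibly time zero), is almost surely at a point $w\notin E\cup(-\infty,0]$ with $\varrho(w)\le1$. The open arc from $w$ to $-|w|$ lies outside $\cK$. By (F1) the path leaves $\cK$ immediately afterwards. Hence $\omega_{\Omega_j,E}(x_0)\downarrow\omega(x_0)$.

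Fix $\Omega=\Omega_j$ with $\omega_{\Omega,E}(x_0)<\omega(x_0)+\varepsilon/2$. Approximate the measure $\mu$ of (F2) weakly by $\mu_N=\mu(E)N^{-1}\sum_{l\le N}\delta_{t_l}$ with $t_l\in E$. Let $B$ have the zeros $\psi(t_l)$. The potential of $\mu_N$ is $-\mu(E)N^{-1}\log|B\circ\psi|$. At $x_0$ it tends to $\omega_{\Omega,E}(x_0)$. By lower semicontinuity of the kernel, its minimum over $E$ has lower limit at least $1$. Take $s=(1-\varepsilon')N/\mu(E)$ with $\varepsilon'$ small and $N$ large. \hfill$\Box$

\begin{lemma}\label{rmt}
Let Assumption \ref{A1} hold, and let the empirical distribution of $\lambda\in\cI^p$ tend to $H$. If $L$ is large enough, the following hold on events of probability tending to one.

(a) $\max_i\lambda_i/2<\hat\lambda_1\le C$ and $\|1\|_\Gamma\le C\log^3\kappa_n$.

(b) $|\hat\tau(f)-\sum_if(\lambda_i)|\le\kappa_n^{1/2}\|f\|_\Gamma$ for all real polynomials $f$.

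(c) $\hat w(\Gamma)$ lies within a nonrandom distance $o(1)$ of $\cK$.
\end{lemma}

\noindent{\bf Proof.} Multiply all observations by $\Sigma_2^{-1/2}$. This leaves the $\hat\lambda_j$ unchanged. The $e_j$ now have covariance $\bI_p$, and the $x_j$ have a covariance $\Sigma$ with eigenvalues $\lambda_i$.

By Tikhomirov (2016), for each $\delta>1$ and each nondegenerate entry law there is $u>0$ such that, for large $N\ge\delta p$, an $N\times p$ matrix with i.i.d.\ entries has least singular value at least $u\sqrt N$ with probability at least $1-e^{-uN}$. By Yin, Bai and Krishnaiah (1988), $\|n^{-1}\sum\xi_j\xi_j^\top\|\to(1+\sqrt c)^2$ in probability. Also $\hat\lambda_1\ge u_1^\top\bS_1u_1/u_1^\top\bS_2u_1=\max_i\lambda_i+o_P(1)$, where $u_1$ is a leading eigenvector of $\Sigma$. So for some $C_0$ the event
\[
\mathcal A=\{\|\bS_2^{-1}\|\le C_0,\ \max_i\lambda_i/2<\hat\lambda_1\le C_0\}
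\]
has probability tending to one.

\emph{Step 1: the map $\hat w$.} Write $\hat\alpha=1+c_n\hat m$ and $\hat\beta=1-y_n-y_n\hat m$. At most $n$ of the $\hat\lambda_j$ are nonzero, so $\hat\alpha/z$ is an average of $n$ numbers $(z-t)^{-1}$ with $t\in[0,\hat\lambda_1]$. Let $\eta=\im z>0$ and $\theta=\arg z$. Then $\arg(z/\hat\alpha)\in[\theta,\pi)$ and $|z/\hat\alpha|\ge\eta$. Further, $-\hat m$ lies in the cone of arguments $[0,\pi-\theta]$. Hence so does $\hat\beta$, and $|\hat\beta|\ge(1-y_n)\sin\theta$. Thus $\hat w$ avoids the sector $|\arg w|<\theta$, and
\begin{equation}\label{sector}
|\hat w-\lambda_i|\ge\lambda_i\sin\theta,\qquad|\hat w|\ge(1-y_n)\eta\sin\theta .
\end{equation}
For real $z<0$ we have $\hat w<0$. For real $z$ to the right of $\mathcal S$ we have $\hat w\ge(1-y_n)z-\hat\lambda_1>2\hat\lambda_1$. So on $\mathcal A$, the map $\hat w$ is holomorphic off $\mathcal S$ and omits $[0,\max_i\lambda_i]$.

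Along $\Gamma$, $z/\hat\alpha$ winds once around $0$ and $\hat\beta$ omits $(-\infty,0]$. Therefore $\hat w(\Gamma)$ winds once around each $\lambda_i$, and
\begin{equation}\label{resid}
\hat\tau(f)-\sum_if(\lambda_i)=\frac1{2\pi\mathrm i}\oint_\Gamma f(\hat w)\,R\,\hat w'\,dz,\qquad
R=\frac1{\hat w}\Big(p\hat m-\sum_i\frac{\lambda_i}{\hat w-\lambda_i}\Big).
\end{equation}
The function $R$ is holomorphic off $\mathcal S$. For bounded $z$ at distance $d$ from $\mathcal S$, we have $|\hat\alpha/z|\ge d/C$ and $|\hat\beta|\le C/d$. So $|\hat w|\le Cd^{-2}$, and $|\hat w'|\le Cd^{-3}$ by Cauchy's estimate. This proves (a).

\emph{Step 2: the mean of $|R|$.} Fix a large $R_0$ and let $|z|\le R_0$, $\eta=\im z>0$. In this step, $\lesssim$ and $O(\cdot)$ hide factors $C\eta^{-C}$. We show that $\E\mathbf 1_{\mathcal A}|R(z)|\lesssim1$.

Put $\tilde\bS_2=\bS_2+n^{-2}\bI_p$ and $\bG=(\bS_1-z\tilde\bS_2)^{-1}$. Let $v_j$ run over the observations of both samples, with weights $a_j=1/n$ in the first and $a_j=-z/T$ in the second. Let $\bG_j$ be $\bG$ with the term $a_jv_jv_j^\top$ omitted, and put
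\[
b_j=(1+a_jv_j^\top\bG_jv_j)^{-1}=1-a_jv_j^\top\bG v_j .
\]
With $\mathbf F=\tilde\bS_2^{-1/2}\bS_1\tilde\bS_2^{-1/2}$ we have $\bG=\tilde\bS_2^{-1/2}(\mathbf F-z)^{-1}\tilde\bS_2^{-1/2}$. So $|a_jv_j^\top\bG v_j|$ is at most $\|\mathbf F(\mathbf F-z)^{-1}\|$ in the first sample and at most $\|z(\mathbf F-z)^{-1}\|$ in the second. In both cases $|b_j|\le1+|z|/\eta$. By Tikhomirov's bound and $\|\tilde\bS_2^{-1}\|\le n^2$, every fixed moment of $\|\bG\|$ is $O(1)$. The same holds with one or two observations omitted.

Let $\bB$ be nonrandom with $\|\bB\|\lesssim1$. We have $\tr\bB(\bG-\bG_j)=-b_jA_j$, where $A_j=a_jv_j^\top\bG_j\bB\bG_jv_j$. Let primes denote the effect of resampling $v_j$, and let $\bar A_j$ be the mean of $A_j$ over $v_j$. Then
\begin{gather*}
b_jA_j-b_j'A_j'=b_j(A_j-\bar A_j)-b_j'(A_j'-\bar A_j)+(b_j-b_j')\bar A_j,\\
b_j-b_j'=b_jb_j'a_j(v_j'^\top\bG_jv_j'-v_j^\top\bG_jv_j).
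\end{gather*}
The fourth moment gives $\Var(v_j^\top\mathbf Cv_j)\le Cp\|\mathbf C\|^2$ for nonrandom $\mathbf C$. So $b_jA_j-b_j'A_j'$ has mean square $O(p|a_j|^2)$. The Efron--Stein inequality yields $\Var(\tr\bB\bG)\lesssim1$, and likewise $\Var(\tr\bB\bG_j)\lesssim1$. It follows that $\Var(v_j^\top\bG_j\bB v_j)\lesssim p$. Comparing $b_j$ with a fully independent copy gives $\Var(b_j)\lesssim p|a_j|^2$.

Since $v_j^\top\bG=b_jv_j^\top\bG_j$, these variance bounds and $\E|b_jA_j|\lesssim1$ imply
\[
\E\,v_j^\top\bG\bB v_j=\E b_j\cdot\E\tr\big(\bB\operatorname{Cov}(v_j)\bG\big)+O(1).
\]
Put $\tilde m=p^{-1}\tr\mathbf F(z-\mathbf F)^{-1}=-p^{-1}\tr\bS_1\bG$ and $\bar m=\E\tilde m$. Define $\bar\alpha,\bar\beta$ and $w_*=z\bar\beta/\bar\alpha$ by using $\bar m$ in place of $\hat m$. Then $\E b_j=\bar\alpha$ in the first sample and $\E b_j=\bar\beta+O(n^{-2})$ in the second. Hence
\[
\E\tr\bB\bS_1\bG=\bar\alpha\,\E\tr\bB\Sigma\bG+O(1),\qquad
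\E\tr\bB\tilde\bS_2\bG=\bar\beta\,\E\tr\bB\bG+O(1).
\]
The second relation is immediate if $T=\infty$. Together they give $\tr\bB=\bar\alpha\,\E\tr\bB(\Sigma-w_*)\bG+O(1)$. The cones in Step 1 are convex, so \eqref{sector} also holds for $w_*$. We may therefore take $\bB=\Sigma(\Sigma-w_*)^{-1}$. Using the first relation again with $\bB=\bI_p$, we obtain
\begin{equation}\label{mean}
\sum_i\frac{\lambda_i}{w_*-\lambda_i}=p\bar m+O(1).
\end{equation}

We also need $\Var(p\tilde m)\lesssim1$. Note that $p(1+\tilde m)=z\,\partial_z\log\det(\bS_1-z\tilde\bS_2)$. Resampling $v_j$ multiplies this determinant by $b_j/b_j'$, so it changes $p\tilde m$ by
\[
z\big\{b_j'\,\partial_z(a_jv_j'^\top\bG_jv_j')-b_j\,\partial_z(a_jv_j^\top\bG_jv_j)\big\}.
\]
The decomposition above applies with $\partial_z(a_j\bG_j)$ in place of $a_j\bG_j\bB\bG_j$. By Cauchy's estimate, the norm of this matrix is $O(1/n)$ in the first sample and $O(1/T)$ in the second, in every fixed moment. Efron--Stein again gives $\Var(p\tilde m)\lesssim1$.

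On $\mathcal A$ we have $|\hat m-\tilde m|\lesssim n^{-2}$, so $\E\mathbf 1_{\mathcal A}|\hat m-\bar m|\lesssim1/p$. Taking imaginary parts shows that $|\hat\alpha/z|\ge\eta/C$ on $\mathcal A$ and that $|\bar\alpha/z|\ge\eta/C$. Hence $|\hat w-w_*|\lesssim|\hat m-\bar m|$ on $\mathcal A$. Now \eqref{sector} and \eqref{mean} give $\E\mathbf 1_{\mathcal A}|R|\lesssim1$.

\emph{Step 3: proof of (b).} By Step 2 and symmetry, for some integer $k$ the variable $W=\mathbf 1_{\mathcal A}\int_{|z|\le R_0}|R||\im z|^k\,dA(z)$ has bounded mean. Here $dA$ is area measure. On the circle $z=z_0+r\zeta$, $|\zeta|=1$,
\[
|1-\zeta^2-2\mathrm i\zeta\im z_0/r|=2|\im z|/r .
\]
Apply the mean value property to $R$ times the $k$th power of this polynomial in $\zeta$. For $z_0\in\Gamma$ and $r<d=\hat\lambda_1/\log\kappa_n$, it bounds $|R(z_0)|$ by $(2/r)^k$ times the mean of $|R||\im z|^k$ on the circle. Integrating over $r\in(d/2,d)$ gives $\sup_\Gamma|R|\le C(\log\kappa_n)^{k+2}W$ on $\mathcal A$. So $\hat\lambda_1\sup_\Gamma|R|\le\kappa_n^{1/2}$ with probability tending to one, and (b) follows from \eqref{resid}.

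\emph{Step 4: proof of (c).} On the same event, uniformly on $\Gamma$,
\[
\hat m=\frac1p\sum_i\frac{\lambda_i}{\hat w-\lambda_i}+o(1),\qquad \hat w\hat\alpha=z\hat\beta .
\]
If $|\hat w|$ is large, the first relation makes $\hat m$ small, and the second then gives $|\hat w|\le4|z|$. So $|\hat w|\le L$ on $\Gamma$ for large $L$.

Suppose that along a subsequence of outcomes and points $z_n\in\Gamma$, $\hat w(z_n)$ tends to a nonreal $w$. We may assume $z_n\to x\in\mathbb R$. With $m=\int t(w-t)^{-1}dH$ we get $w(1+cm)=x(1-y-ym)$. Now
\[
1+cm=1-cI_2+cI_1\bar w,\qquad 1-y-ym=1-y|w|^2I_0+yI_1w .
\]
Therefore $0=\im\{w(1+cm)\overline{(1-y-ym)}\}=\im w\cdot\det(\bI_2-\mathbf M(w))$. So $\varrho(w)\ge1$, and $w\in\overline\cD$ by Lemma \ref{geo}(a). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{upper}.} Work on the event of Lemma \ref{rmt}. For every real polynomial $P$,
\begin{equation}\label{sand}
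\sum_iP(\lambda_i)^2\le\hat\tau(P^2)+\kappa_n\|P^2\|_\Gamma\le\sum_iP(\lambda_i)^2+2\kappa_n\|P^2\|_\Gamma .
\end{equation}
Hence $\hat\Lambda(\sigma^2)\ge p-q$. Since $\sigma^2\in\mathcal X$, we get $\hat q_n\le q$.

By Lemma \ref{geo}(b) and (F3), there are a fixed real polynomial $P$ and $s,r>0$ such that $|P|\le1$ near $\cK$, $|P|\le e^{-s}$ on $E$, and $|P(x)|\ge e^{-s(\omega_0+\varepsilon/2)}$ for $|x-\sigma^2|\le r$. Let $k=\lceil\log(q+2)/(2s)\rceil$.

For $|x-\sigma^2|\le r$, let $\ell_x$ be the affine function with $\ell_x(x)=1$ and $\ell_x(\sigma^2)=\min\{1,|P(x)/P(\sigma^2)|^k\}$, and let $\ell_{\sigma^2}\equiv1$. Its slope is at most $Ck$ in modulus, because $\log|P|$ is Lipschitz on this interval. Then $P_x=\ell_xP^k/P(x)^k$ lies in $\mathcal P_n$, with $P_x(x)=1$ and $|P_x(\sigma^2)|\le1$. By \eqref{sand} and Lemma \ref{rmt}(a),(c),
\begin{align*}
\hat\Lambda(x)&\le p-q+Ck^2e^{2ks(\omega_0+\varepsilon/2)}\big(qe^{-2ks}+\kappa_n\log^3\kappa_n\big)\\
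&\le p-q+\kappa_n^2(q+1)^{\omega_0+\varepsilon}.
\end{align*}
This settles the case of known $\sigma^2$.

For $x\in[0,2C_0]$ with $|x-\sigma^2|\ge r$, take $P_x(t)=(1-(t-x)^2/C_1^2)^l$ with $C_1=2C_0+\max\cI$. As $l\to\infty$, the continuous functions $x\mapsto\int P_x^2dH$ decrease to $H(\{x\})<H(\{\sigma^2\})$. By compactness, one fixed $l$ gives $\sup_x\int P_x^2dH<H(\{\sigma^2\})=\lim(p-q)/p$. The family $\{P_x\}$ is equicontinuous, and the ridge term is $o(p)$. So \eqref{sand} gives $\hat\Lambda(x)<p-q$ for all these $x$. \hfill$\Box$

\bigskip
We turn to the information inequality. Let the data be Gaussian and let $\phi,\Phi$ be as in Proposition \ref{analytic}. The function $\Phi$ is smooth. For $\lambda\in\cI^p$ with distinct entries, define $g(\lambda_i)=\partial\Phi/\partial\lambda_i$. For a sequence $\mathbf i=(i_1,\dots,i_k)$ of distinct indices, write $t_j=\lambda_{i_j}$, and denote divided differences by
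\[
f[t_1,\dots,t_k]=\sum_j\frac{f(t_j)}{\prod_{l\ne j}(t_j-t_l)}.
\]
Let $\ell_j(t)=\alpha_j+\beta_jt$ be nonzero complex affine functions, which may depend on $\mathbf i$. Define their \emph{costs} by
\[
N_j=\frac{n|\alpha_j|^2}{t_jt_{j+1}}+T|\beta_j|^2 .
\]
If $T=\infty$, we require $\beta_j=0$ and omit the last term.

\begin{lemma}\label{info}
We have $\sum_ig(\lambda_i)^2\le Cp$. For $2\le k\le n^{1/3}$,
\[
\sum_{\mathbf i}\frac{|(g\ell_1\cdots\ell_{k-2})[t_1,\dots,t_k]|^2}{N_1\cdots N_{k-2}}\le Ckp^2 .
\]
The constant does not depend on $\phi$, $\lambda$, $k$ or the $\ell_j$.
\end{lemma}

\noindent{\bf Proof.} Put $\Sigma_1=\mathbf L^{1/2}(\bI_p+\mathbf E_1)\mathbf L^{1/2}$ and $\Sigma_2=\bI_p+\mathbf E_2$, with $\mathbf L=\operatorname{diag}(\lambda)$ and $\mathbf E_1,\mathbf E_2$ symmetric. By invariance, $\E\phi$ equals $\Phi$ evaluated at the roots of $\det(t\Sigma_2-\Sigma_1)$. We differentiate at $\mathbf E_1=\mathbf E_2=0$ in two ways: through these roots, and through the density.

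Let $Z_i^1\in\mathbb R^n$ and $Z_i^2\in\mathbb R^T$ be the standardised $i$th rows of the two data matrices. By the heat equation, the derivative in an off-diagonal entry $(\mathbf E_e)_{ij}$ acts on the density as $\langle\nabla_{Z_i^e},\nabla_{Z_j^e}\rangle$. A mixed derivative of $\E\phi$ is therefore $\E\phi\Psi$, where $\Psi$ is the Wick (Hermite) ordering of the product of the corresponding $\langle Z_i^e,Z_j^e\rangle$.

For the two lowest orders,
\[
\lambda_ig(\lambda_i)=\tfrac12\E\phi(|Z_i^1|^2-n),\qquad
2\lambda_i\lambda_jg[\lambda_i,\lambda_j]=\E\big(\phi:\!\langle Z_i^1,Z_j^1\rangle^2\!:\big).
\]
The variables $\frac12(|Z_i^1|^2-n)$ are orthogonal with squared norm $n/2$. The variables $:\!\langle Z_i^1,Z_j^1\rangle^2\!:$, $i<j$, are orthogonal with squared norm $2n(n+1)$. Bessel's inequality gives the first claim and the case $k=2$.

Let $k\ge3$. Consider the cycle $\gamma$ with edges $\{i_j,i_{j+1}\}$, where $i_{k+1}=i_1$, and give edge $j$ a colour $e_j\in\{1,2\}$. Only colour $1$ is used if $T=\infty$. Let the entry of $\mathbf E_{e_j}$ at edge $j$ be $\epsilon_j$, and let all other entries vanish. The entry of $t\Sigma_2-\Sigma_1$ at edge $j$ is $\epsilon_jm_j(t)$, where $m_j=-\sqrt{t_jt_{j+1}}$ for colour $1$ and $m_j(t)=t$ for colour $2$. Modulo terms divisible by some $\epsilon_j^2$,
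\[
\det(t\Sigma_2-\Sigma_1)=\prod_i(t-\lambda_i)+2(-1)^{k-1}\epsilon_1\cdots\epsilon_k\prod_jm_j(t)\prod_{i\notin\mathbf i}(t-\lambda_i).
\]
The roots are simple, so first-order perturbation gives the exact identity
\begin{equation}\label{cycle}
\E\phi\Psi_\gamma=\partial_{\epsilon_1}\cdots\partial_{\epsilon_k}\E\phi=2(-1)^k\,(gm_1\cdots m_k)[t_1,\dots,t_k].
\end{equation}

Next we bound the Gram matrix of the $\Psi_\gamma$. Let $\gamma$ have $k_e$ edges of colour $e$. By Wick's formula, $\E\Psi_\gamma\Psi_{\gamma'}$ is a sum over the bijections from the half-edges of $\gamma'$ to those of $\gamma$ that preserve vertex and colour. Such a bijection carries the edges of $\gamma'$ to a perfect matching of the half-edges of $\gamma$, within each colour. It contributes $n^{l_1}T^{l_2}$, where $l_e$ counts the loops of colour $e$ that this matching forms with the edges of $\gamma$. Since $k\ge3$, the matching determines both $\gamma'$ and the bijection. The sum of $n^{\#\text{loops}}$ over all perfect matchings of $2k_1$ points is $\E(\chi_n^2)^{k_1}$. Therefore
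\[
\sum_{\gamma'}\E\Psi_\gamma\Psi_{\gamma'}\le\prod_{l=0}^{k_1-1}(n+2l)\prod_{l=0}^{k_2-1}(T+2l)\le Cn^{k_1}T^{k_2}.
\]
The terms are nonnegative and vanish unless $\gamma'$ has the same $(k_1,k_2)$. By Schur's test, the Gram matrix of the variables $\Psi_\gamma/(n^{k_1}T^{k_2})^{1/2}$ has norm at most $C$. Hence
\begin{equation}\label{bessel}
\sum_\gamma\frac{(\E\phi\Psi_\gamma)^2}{n^{k_1}T^{k_2}}\le C,
\end{equation}
where the sum runs over all coloured cycles of length $k$.

Finally, give the last two edges colour $1$. For $j\le k-2$, expand $\ell_j$ in the two choices of $m_j$, with coefficients $-\alpha_j/\sqrt{t_jt_{j+1}}$ and $\beta_j$. By Cauchy--Schwarz and \eqref{cycle}, the summand in the lemma is at most
\[
Cn^2\sum_{e_1,\dots,e_{k-2}}\frac{(\E\phi\Psi_\gamma)^2}{n^{k_1}T^{k_2}} .
\]
Each coloured cycle arises from at most $2k$ sequences $\mathbf i$, so \eqref{bessel} completes the proof. \hfill$\Box$

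\bigskip
\noindent{\bf Proof of Proposition \ref{analytic}.} By continuity of $\nabla\Phi$ and Montel's theorem, we may assume that the $\lambda_i$ are distinct. We interpolate $g$ locally by rational functions with random nodes, and then glue the pieces.

\emph{Step 1: local Markov chains.} Fix $w_0\in\overline{D'}$. Put $d(t)^2=|w_0-t|^2+\delta_0^2$ and $u(t)=(\sqrt{c_n}\,t,\sqrt{y_n}\,|w_0|)^\top$. Let $\varrho_n$ be the largest eigenvalue of $p^{-1}\sum_iu(\lambda_i)u(\lambda_i)^\top/d(\lambda_i)^2$. Since $\varrho(w_0)>1$, monotone convergence provides $\delta_0>0$ and $\vartheta\in(0,1)$ such that $\varrho_n\ge\vartheta^{-6}$ when $n_0$ is large and $\mathcal U$ is small. Let $v$ be a nonnegative leading eigenvector and put $h_i=u(\lambda_i)^\top v$. The $h_i$ are positive and their ratios are bounded. With $\nu_{ij}=c_n\lambda_i\lambda_j+y_n|w_0|^2$, define
\[
\pi(i,j)=\frac{\nu_{ij}h_j}{p\,\varrho_nh_i\,d(\lambda_j)^2},\qquad
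\ell_{ij}(w)=\frac{c_n\lambda_i\lambda_j+y_n\bar w_0w}{\nu_{ij}} .
\]
Then $\pi$ is a stochastic matrix with entries at most $C/p$. Also $\ell_{ij}(w_0)=1$, and the cost of $\ell_{ij}$ on the edge $(i,j)$ is $N_{ij}=p/\nu_{ij}$. On a small disc $V$ around $w_0$, not depending on $n$, we have $|\ell_{ij}(w)|\ge\vartheta$ and $|w-t|\le d(t)/\vartheta$ for $t\in\cI$. Therefore
\begin{equation}\label{edge}
\pi(i,j)\,N_{ij}\,\frac{|w-\lambda_j|^2}{|\ell_{ij}(w)|^2}\le\vartheta^2\,\frac{h_j}{h_i},\qquad w\in V.
\end{equation}
Cover $\overline{D'}$ by finitely many such discs $V_a$, and let $\vartheta$ now be the largest of their constants. For each $a$, run its chain for $K=\lceil\log^2n\rceil$ states from a uniform start, independently of the others. Attach $\ell_{ij}$ to each transition $i\to j$. With probability $1-O(K^2/p)$, all the indices visited are distinct.

\emph{Step 2: interpolation.} Given distinct nodes $t_1,\dots,t_k$ and affine functions $\ell_1,\dots,\ell_{k-1}$, put $\Pi_j=\ell_1\cdots\ell_j$. Let $L_k=P_k/\Pi_{k-1}$, where $P_k$ is the polynomial of degree less than $k$ that interpolates $g\Pi_{k-1}$ at the nodes. Then $L_1=g(t_1)$. For $k\ge2$, the polynomial $P_k-\ell_{k-1}P_{k-1}$ has degree less than $k$ and vanishes at $t_1,\dots,t_{k-1}$. Evaluating it at $t_k$ gives
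\begin{equation}\label{newton}
L_k(w)-L_{k-1}(w)=(g\Pi_{k-2})[t_1,\dots,t_k]\cdot\frac{\ell_{k-1}(t_k)\prod_{j<k}(w-t_j)}{\Pi_{k-1}(w)} .
\end{equation}

Take the nodes from chain $a$, followed either by a chain $a'\ne a$ or by one independent uniform index. Attach $\ell\equiv1$ to the junction. Let $V=V_a$ for $k\le K+1$, and $V=V_a\cap V_{a'}$ for larger $k$. Let $\PP(\mathbf i)$ be the probability of the first $k$ indices, and let $\Xi(\mathbf i)$ be the supremum over $V$ of the modulus of the fraction in \eqref{newton}. We claim that
\[
\PP(\mathbf i)\,\Xi(\mathbf i)^2\,p^2N_1\cdots N_{k-2}\le C\vartheta^{2k}.
\]
Indeed, the initial probability and the last transition probability cancel $p^2$. The junction has probability $1/p$ and cost at most $Cp$. Every other transition is covered by \eqref{edge}, and the ratios of the $h_i$ telescope within each chain. The few factors left over are bounded.

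By Cauchy--Schwarz, Lemma \ref{info} and $\sum_{\mathbf i}\PP(\mathbf i)\le1$, it follows that
\begin{equation}\label{incr}
\E\Big[\mathbf 1\{i_1,\dots,i_k\text{ distinct}\}\sup_V|L_k-L_{k-1}|\Big]\le C\sqrt k\,\vartheta^k,\qquad 2\le k\le2K.
\end{equation}
Lemma \ref{info} also gives $\E|L_1|\le C$.

Let $L^a$ be the interpolant $L_K$ of chain $a$. We use \eqref{incr} in three ways.
\begin{itemize}
\item Summing over $k\le K$ bounds $\sup_{V_a}|L^a|$ in mean.
\item The interpolant $L_{2K}$ depends only on the set of nodes and on $\Pi_{2K-1}$, so it is the same for the orders $(a,a')$ and $(a',a)$. Thus $L^a-L^{a'}$ is a sum of increments with $k>K$.
\item Appending a new index $i$ with $\lambda_i\in V_a$ gives $g(\lambda_i)-L^a(\lambda_i)=(L_{K+1}-L_K)(\lambda_i)$. The moduli of these errors therefore have a sum with mean at most $Cp\sqrt K\vartheta^K$. At nodes in $V_a$ the error is zero.
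\end{itemize}
Since $\vartheta^K$ decays faster than any power of $n$, Markov's inequality provides one realisation of the chains such that, for all $a$ and $a'$,
\[
\sup_{V_a}|L^a|\le C,\qquad\sup_{V_a\cap V_{a'}}|L^a-L^{a'}|\le n^{-4},\qquad\max_{\lambda_i\in V_a}|g(\lambda_i)-L^a(\lambda_i)|\le n^{-4}.
\]

\emph{Step 3: gluing.} Fix a smooth partition of unity $\chi_a$ on $\overline{D'}$ subordinate to the $V_a$, and put $\tilde G=\sum_a\chi_aL^a$. On $D'\cap V_{a'}$ we have $\bar\partial\tilde G=\sum_a(L^a-L^{a'})\bar\partial\chi_a=O(n^{-4})$. Hence
\[
G(w)=\tilde G(w)-\frac1\pi\int_{D'}\frac{\bar\partial\tilde G(\zeta)}{w-\zeta}\,dA(\zeta)
\]
is holomorphic on $D'$ and differs from $\tilde G$ by $O(n^{-4})$. It has both required properties. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.} We turn spikes into noise eigenvalues one at a time, and hide each change by moving other spikes slightly. Write $Q=q_n$, $\omega_1=\omega_0-\varepsilon/2$ and $\delta=\varepsilon/20$. Then $10\delta<\omega_1<1$.

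\emph{Step 1: the route.} Let $D$ be the component of $\cD$ containing $\sigma^2$, with conformal map $\psi$. For $r<1$, let $D'=\{|\psi|<r\}$, and let $E'$ be $E\cap\{|\psi|\le r^2\}$ without its isolated points. As $r\uparrow1$, the functions $\omega'=\omega_{D',E'}$ increase to $\omega$ on $D$. Fix $r$ with $\omega'(\sigma^2)>\omega_1$.

In the hyperbolic arclength $s$ along $D'\cap\mathbb R$, the kernel in (F2) is $\log\coth(|s-s'|/2)$. This is convex on each side of $s'$. So $\omega'$ is convex in $s$ off $E'$, and it is nondecreasing in at least one direction from $\sigma^2$. Since $\omega'\to0$ at $\partial D'$, that direction leads to $E'$. We obtain a closed segment $J\subset D'$, from a point $x_+\in E'$ to $x_-=\sigma^2$, on which $\omega'\ge\omega_1$.

\emph{Step 2: a quadrature formula.} Let $N=\lfloor Q/(3\log Q)\rfloor$. Spread $t_1^0,\dots,t_N^0$ evenly over the points of $E'$ at distance at least $Q^{-\delta}$ from its endpoints. Call $(t_j)$ \emph{admissible} if $|t_j-t_j^0|\le Q^{-\delta}$ for all $j$. Let $\mathcal H$ be the real space of bounded holomorphic functions on $D'$ that are real on the axis, with the supremum norm. We claim that for admissible $(t_j)$, $x\in J$ and $G\in\mathcal H$,
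\begin{equation}\label{quad}
|G(x)|\le Q^{-\omega_1}\|G\|+Q^{-\omega_1+2\delta}\sum_j|G(t_j)|.
\end{equation}
Let $\|G\|=1$ and $m=\max_{E'}|G|$. By (F2), $|G(x)|\le m^{\omega_1}$, which suffices if $m\le1/Q$. Suppose $m>1/Q$. Then $|G(x)|\le mQ^{1-\omega_1}$. On a fixed neighbourhood of $E'$ we have $\omega'\ge1-\delta/2$, and hence $|G|\le mQ^{\delta/2}$. By Cauchy's estimate, $|G'|\le CmQ^{\delta/2}$ on $E'$. So $|G|\ge m/2$ at the points of $E'$ within $4Q^{-\delta}$ of a maximiser. These include at least $NQ^{-\delta}/C$ of the $t_j$. Thus $\sum_j|G(t_j)|\ge mQ^{1-2\delta}$, and \eqref{quad} follows.

Apply the Hahn--Banach theorem to the subspace $\{(G,(G(t_j))_j)\}$ of $\mathcal H\oplus\mathbb R^N$, normed by the right side of \eqref{quad}. It gives real $v_j$, depending on $x$ and $(t_j)$ but not on $G$, such that
\begin{equation}\label{veloc}
|v_j|\le Q^{-\omega_1+2\delta},\qquad\Big|G(x)-\sum_jv_jG(t_j)\Big|\le Q^{-\omega_1}\|G\|\quad\text{for all }G\in\mathcal H.
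\end{equation}

\emph{Step 3: the path.} Let $M=\lceil Q^{\omega_1-5\delta}\rceil\le N$. Form $\lambda^0$ from the reference spectrum by placing $N$ spikes at the $t_j^0$ and $M$ others at $x_+$. Move these $M$ eigenvalues to $x_-$, one after another, each in $n^3$ steps of size $\varsigma=(x_--x_+)/n^3$. During a step from $x$ to $x+\varsigma$, move each $t_j$ linearly to $t_j-\varsigma v_j$, with $v_j$ chosen by \eqref{veloc} at the start of the step. Each $t_j$ travels at most $CMQ^{-\omega_1+2\delta}\le Q^{-\delta}$ in total, so the configuration stays admissible.

Let $\lambda^l$ be the spectrum after $l$ eigenvalues have arrived. It belongs to $\Theta_n$, and its order is that of $\lambda^0$ minus $l$. Every spectrum on the path differs from the reference in at most $2N=o(p)$ entries. So Proposition \ref{analytic} applies along the whole path. Replacing $G(w)$ by $\{G(w)+\overline{G(\bar w)}\}/2$, we may take $G\in\mathcal H$.

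At a moment when the moving eigenvalues are at $x'$ and $t_j'$, the derivative of $\Phi$ with respect to $x'$ along the path is
\[
G(x')-\sum_jv_jG(t_j')+O(n^{-2})=G(x)-\sum_jv_jG(t_j)+O(n^{-2})=O(Q^{-\omega_1}).
\]
Here we used $|v_j|\le1$, the bound $|G'|\le C$ on $J\cup E'$, and \eqref{veloc}. The path does not depend on $\phi$. Integrating, we find that the laws of the sample eigenvalues under $\lambda^l$ and $\lambda^0$ are within $CMQ^{-\omega_1}\le CQ^{-5\delta}$ in total variation, for all $l\le M$.

\emph{Step 4: conclusion.} Any value of $\tilde q$ is within $Q^{\omega_0-\varepsilon}$ of at most $2Q^{\omega_0-\varepsilon}+1=o(M)$ of these $M+1$ orders. So for some $l$, the event that $\tilde q$ is this close to the order of $\lambda^l$ has probability $o(1)$ under $\lambda^0$. By Step 3 the same is true under $\lambda^l$, uniformly in $\tilde q$.

If $T=\infty$, give the eigenvectors of $\Sigma_1$ the Haar distribution. The resulting densities depend on the data only through the $\hat\lambda_j$. The total variation bound then holds for the full data, and the argument applies to every estimator. \hfill$\Box$

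\bigskip
\noindent{\bf Proof of Theorem \ref{bulk}.} (i) Lemma \ref{rmt}(b) gives $|\check q_n-q|\le\hat r_n$. To bound $\hat r_n$, choose $x_0\in(b_0,a_1)$ with $\omega(x_0)<\omega_*+\varepsilon/4$, and apply Lemma \ref{geo}(b) with $\varepsilon/4$. Then $\psi(E_0)\subset(-1,0)$ and $\psi(E_1)\subset(0,1)$. With $k=\lceil\log p/s\rceil$ we have $|B(0)|^{-k}\le Cp^{\omega_*+\varepsilon/2}$.

Let $\gamma$ be the boundary of the right half of the unit disc. For real $t,u\in[-1,1]$ we have $|\mathrm iu-t|\ge|t|\,|1-\mathrm iut|$. Hence $|B|\ge|B(0)|$ on $\gamma$. The Hermite integral
\[
F(\zeta)=\frac1{2\pi\mathrm i}\oint_\gamma\frac{B(\xi)^k-B(\zeta)^k}{B(\xi)^k(\xi-\zeta)}\,d\xi
\]
is holomorphic in the unit disc and real on the axis. Since $B^k$ is $Ck$-Lipschitz on the closed disc, $|F|\le Ck|B(0)|^{-k}$. On $E$, Cauchy's formula gives
\[
|F\circ\psi-\mathbf 1_{E_1}|\le Ce^{-ks}|B(0)|^{-k}\le Cp^{\omega_*+\varepsilon/2-1}.
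\]
By (F3), some $f\in\mathcal P_n$ is within $1/p$ of $F\circ\psi$ on a fixed neighbourhood of $\cK$. With Lemma \ref{rmt}(a),(c), this $f$ shows that
\[
\hat r_n\le Cp^{\omega_*+\varepsilon/2}(1+k\kappa_n\log^3\kappa_n)\le\kappa_n^2p^{\omega_*+\varepsilon}.
\]

(ii) If $\omega_*>0$, the gap $(b_0,a_1)$ lies in one component $D$ of $\cD$. So does $b_0$. Otherwise $D\cap E_0$ would be empty, and regularity of the boundary point $b_0$ would give $\omega(x)\to0$ as $x\downarrow b_0$. In the same way $a_1\in D$. Put $J=[b_0,a_1]$, $x_+=a_1$, $x_-=b_0$ and $\omega_1=\omega_*-\varepsilon/2$.

Define $D'$, $E'$ and $\omega'$ as in Step 1 of the preceding proof. The continuous functions $\omega'$ increase to $\omega\ge\omega_*$ on $J$. By compactness, $\omega'>\omega_1$ on $J$ for $r$ close to $1$. Steps 2--4 now apply with $\omega_*$ in place of $\omega_0$. Each $t_j$ stays in its own interval of $E'$, so only the $M$ crossing eigenvalues change the order along the path. \hfill$\Box$

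\bigskip
\noindent{\bf Proof of Corollary \ref{C1}.} The component $D$ containing $\sigma^2$ meets $[\sigma^2,\infty)$ in $[\sigma^2,U(H))$. So $E\cap D$ is a nondegenerate interval if $a<U(H)$, and it is empty otherwise. This proves the first claim.

For the second, any sequence of spectra with $q\le\rho p$ has a subsequence satisfying Assumption \ref{A2} with $H(E)\le\rho$. Theorem \ref{upper} with $\kappa_n=\log n$ then gives the upper bound. For the lower bound, apply Theorem \ref{lower} to each such $H$, with reference spectra satisfying $p/\log p\le q_n\le\rho p$. The spectra $\lambda^l$ in its proof have at most $q_n$ spikes. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Corollary \ref{C2}.} Scale so that $\sigma^2=1$. Then $\varrho(w)=(c+y|w|^2)/|w-1|^2$, so $\cD=\{|(1-y)w-1|<h\}$. Map this disc onto the unit disc by a real M\"obius map that sends $[a,U(H))$ to $(-1,0]$. The point $1$ goes to $\theta=h(a-1)/(c+ya)$. The square root maps the slit disc onto the right half disc, and the slit onto the diameter. There the harmonic measure of the semicircle is $(4/\pi)\operatorname{Re}\arctan\zeta$. Evaluating at $\zeta=\sqrt\theta$ gives the formula. \hfill$\Box$

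\end{document}
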